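# Counting and VC-Dimension in Trees and Similar Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Grohe and Turán that monadic second-order (MSO) formulas have bounded Vapnik-Chervonenkis dimension on structures of bounded clique-width. A formula that shatters $n$ tuples realizes all $2^{n^2}$ Boolean $n\times n$ matrices, whereas on these structures every matrix it realizes can be written down with $O(n\log n)$ bits. The argument covers all finite relational vocabularies and any number of variables and parameters, and it gives a tower bound of height linear in the size of the formula. We also give short proofs of the companion results on tree automata and on first-order formulas over structures of bounded local clique-width.

## 1. Introduction

In *concept learning*, a learner tries to recover a set from labeled examples, knowing only a family to which the set belongs. The number of random examples required is governed by the *Vapnik-Chervonenkis dimension*, or *VC-dimension*, of the family [2]. In the logical version of the problem, the examples are tuples from a finite structure, and the family consists of the sets that a formula $\varphi(\bar x,\bar y)$ defines as its parameters $\bar y$ vary.

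The main theorem of Grohe and Turán [8, Theorem 17] says that this dimension is bounded for every MSO-formula on structures of bounded *clique-width*. Their proof has four stages. A cut-and-paste argument treats tree automata with a single variable $x$. The theorem of Thatcher and Wright [17] transfers the result to formulas on trees. A theorem of Shelah [15], in Laskowski's combinatorial form [9], passes from one variable to tuples. Finally, the structure is interpreted in a parse tree. Blumensath [1] later studied VC-dimension for a generalization of clique-width to infinite structures.

The simplest earlier proof that we know, and the closest to ours, is due to Paszke and Pilipczuk [12]. They obtain a stronger conclusion, an optimal bound on the *VC density*, and they avoid Shelah's theorem. They contract a tree to a skeleton spanned by the examples. The parameters still range over the whole tree, so their effect on the contracted parts has to be tracked. This is done by dividing the tree into contexts with holes, labeling the skeleton with state transformations that depend on the parameters, running a second automaton on the skeleton, and comparing the labelings for different parameters. A transduction then leads from trees to graphs of bounded clique-width.

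We show that the parameters need not be tracked at all if one counts *square matrices* instead of definable sets. If $n$ tuples are shattered, then every Boolean $n\times n$ matrix is the truth table of $\varphi$ on $n$ examples and $n$ parameter tuples. One such table involves only $O(n)$ elements, *parameters included*. All other elements contribute constants, and once these are absorbed, the table is computed by a term of length $O(n)$ over a fixed set of functions. There are too few such terms.

Examples and parameters play the same role in this count, and tuples are no harder than single elements. There is no division of a tree into pieces, no comparison of different parameters, and no interpretation. Every proof above uses the fact that MSO-formulas can be evaluated bottom-up with finitely many values, and we include its proof. Beyond that fact, our argument consists of one short induction and one count.

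The ingredients are classical. That large shattered sets force $2^{\Omega(n^2)}$ configurations on $n$ points is known from Macpherson's work on $\omega$-categorical structures [10] (see [16, Fact 2.3]). Counting formulas goes back to Riordan and Shannon [13], and shrinking a formula by fixing inputs is the basis of Nechiporuk's method [11]. Our Lemma 3 can be viewed as the parameter-free case of the contraction in [12]. For formulas $\varphi(x,y)$ on graphs, the count reflects the familiar facts that MSO-interpretations preserve bounded clique-width [5] and that graphs of bounded clique-width are few. Our contribution is the observation that this count proves the whole theorem directly.

Section 2 fixes notation, and Section 3 contains the complete proof of the main theorem. Sections 4 and 5 are supplements that recover the bounds of [8] for trees, for tree automata, and for bounded local clique-width. Section 6 records the limits of the method.

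## 2. Definability and Vapnik-Chervonenkis dimension

Structures are finite and have a finite relational vocabulary. The universe of $\mathcal A$ is $A$. MSO extends first-order logic by quantifiers over subsets of the universe. For a formula $\varphi(\bar x,\bar y)$ with individual variables $\bar x=(x_1,\dots,x_k)$ and $\bar y=(y_1,\dots,y_\ell)$, and for $\bar b\in A^\ell$, put

$$\varphi(\mathcal A,\bar b)=\{\bar a\in A^k\mid \mathcal A\models\varphi(\bar a,\bar b)\}.$$

A family of sets *shatters* $U$ if every subset of $U$ is the intersection of $U$ with a member of the family. Its *VC-dimension* is the largest size of a shattered set. We write $\mathrm{VC}(\varphi,\mathcal A)$ for the VC-dimension of $\{\varphi(\mathcal A,\bar b)\mid \bar b\in A^\ell\}$. The formula has *bounded VC-dimension* on a class $K$ if these numbers are bounded as $\mathcal A$ ranges over $K$.

The size of $\varphi$ is denoted by $\|\varphi\|$. Variables that do not occur in $\varphi$ have no effect on the dimension, and the dimension is at most $1$ if $k=0$ or $\ell=0$. We may therefore assume $k,\ell\ge1$ and $k+\ell\le\|\varphi\|$. Logarithms have base $2$, and $\mathrm{tower}(i)$ is an exponential tower of $i$ twos.

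## 3. Tree-like structures

**3.1. Clique-width.** We use the definition from [8]. A *$w$-colored structure* is a structure $\mathcal A$ with a map $\gamma:A\to\{1,\dots,w\}$. Let $\Gamma_w$ be the class of those that can be built from colored one-element structures with empty relations by three kinds of operations:

- *Union* of two structures with disjoint universes.
- *Recoloring* all elements of color $i$ with color $j$.
- *Connecting*: for an $s$-ary symbol $R$ and colors $i_1,\dots,i_s$, adding to $R$ all tuples whose sequence of colors is $(i_1,\dots,i_s)$.

A structure $\mathcal A$ has *clique-width at most $w$* if $(\mathcal A,\gamma)\in\Gamma_w$ for some $\gamma$.

**Theorem 1 (Grohe and Turán [8])** *For every $w\ge1$ and every MSO-formula $\varphi(\bar x,\bar y)$ there is a $c$ such that $\mathrm{VC}(\varphi,\mathcal A)\le c$ for all structures $\mathcal A$ of clique-width at most $w$. For fixed $w$, one can take $c\le\mathrm{tower}(O(\|\varphi\|))$.*

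We fix $w$ and prepare the count with two lemmas.

**3.2. Bottom-up evaluation.** An *$r$-marked structure* $(\mathcal A,\gamma,\bar X)$ is a $w$-colored structure together with subsets $X_1,\dots,X_r\subseteq A$. The operations extend to marked structures: union unites corresponding marks, and the other operations leave the marks unchanged.

An *invariant* is a map $h$ from the $r$-marked structures to a finite set $Q$ such that, for each operation, the value of $h$ on the result is a function of its values on the arguments. The next lemma is standard, and its proof is the usual product and subset construction [17, 5, 4].

**Lemma 2** *For every MSO-formula $\varphi(z_1,\dots,z_r)$ there are an invariant $h$, with values in a set $Q$ of size at most $\mathrm{tower}(O(\|\varphi\|))$, and a set $F\subseteq Q$ such that for all $(\mathcal A,\gamma)$ and $c_1,\dots,c_r\in A$,*

$$\mathcal A\models\varphi(c_1,\dots,c_r)\iff h(\mathcal A,\gamma,\{c_1\},\dots,\{c_r\})\in F.$$

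*Proof:* Represent elements by singletons. Then $\varphi$ becomes a formula of depth $O(\|\varphi\|)$ with set variables only, built by $\neg,\wedge,\exists$ from atoms $X\subseteq Y$, $|X|=1$, and $R(X_1,\dots,X_s)$. The last atom says that $R$ meets $X_1\times\dots\times X_s$. By induction, we give each such formula an invariant that determines its truth value.

For $X\subseteq Y$ take the truth value, and for $|X|=1$ take $\min(|X|,2)$. For $R(X_1,\dots,X_s)$ take the truth value together with the color sets $\gamma(X_1),\dots,\gamma(X_s)$. Under a union, these truth values are combined by disjunction and the color sets by union. A recoloring only renames colors in the sets. Connecting $i_1,\dots,i_s$ in $R$ makes the atom true if $i_j\in\gamma(X_j)$ for all $j$, and in all other cases connecting changes nothing.

For a negation keep the invariant, and for a conjunction take the pair of invariants. If $h$ serves for $\psi(\bar X,Y)$, then for $\exists Y\psi$ take

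$$h'(\mathcal A,\gamma,\bar X)=\{h(\mathcal A,\gamma,\bar X,Y)\mid Y\subseteq A\}.$$

If an operation acts on values of $h$ by a function $f$, then it acts on values of $h'$ by taking images under $f$. For a union, this holds because $Y$ can be chosen independently in the two parts.

An atom needs at most $2^{1+w\|\varphi\|}$ values, and each step raises a bound $B\ge4$ on the number of values to at most $\max(B^2,2^B)=2^B$. □

**3.3. Counting matrices.** Fix an invariant $h$ of $r$-marked structures with values in $Q$. We define *terms on* finite non-empty sets by two rules:

- If $f:\{0,1\}^r\to Q$, then $f(a)$ is a term on $\{a\}$.
- If $f:Q^2\to Q$ and $t_1,t_2$ are terms on disjoint sets $S_1,S_2$, then $f(t_1,t_2)$ is a term on $S_1\cup S_2$.

A term on $S$ thus contains each element of $S$ once and has $2|S|-1$ occurrences of function symbols. Its value $t(\bar X)\in Q$ is computed by substituting for each $a\in S$ the $r$ bits that say which of $X_1,\dots,X_r$ contain $a$.

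**Lemma 3** *If $(\mathcal A,\gamma)\in\Gamma_w$ and $\emptyset\ne S\subseteq A$, then there is a term $t$ on $S$ such that $t(\bar X)=h(\mathcal A,\gamma,\bar X)$ for all $X_1,\dots,X_r\subseteq S$.*

*Proof:* A map $Q\to Q$ applied to the value of a term can be absorbed into the outermost function of the term. Now use induction on the construction of $(\mathcal A,\gamma)$. One-element structures are covered by the first rule. Recoloring and connecting apply a map $Q\to Q$, which we absorb. For a union in which $S$ meets both parts, combine the two terms by the second rule. If $S$ misses one part, then all marks in that part are empty and its value is a constant. The union then applies a map $Q\to Q$ to the value of the other part, which we absorb. □

*Proof of Theorem 1:* Let $r=k+\ell$, and take $h,Q,F$ from Lemma 2. With $m=|Q|$, terms use an alphabet of $g=m^{2^r}+m^{m^2}\ge2$ function symbols. Suppose that $n\ge1$ distinct tuples $\bar a_1,\dots,\bar a_n$ are shattered in $\mathcal A$, where $(\mathcal A,\gamma)\in\Gamma_w$. Put $N=rn$.

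Let $M$ be any Boolean $n\times n$ matrix. By shattering, there are $\bar b_1,\dots,\bar b_n$ such that

$$M_{ij}=1\iff\mathcal A\models\varphi(\bar a_i,\bar b_j).$$

The tuples $\bar a_1,\dots,\bar a_n,\bar b_1,\dots,\bar b_n$ have $N$ entries in total, not necessarily distinct. Let $S$ be the set of these entries, and let $t$ be the term on $S$ given by Lemma 3. Number the elements of $S$ in their order of appearance in $t$, and record

1. the function symbols of $t$ in prefix order, a word of length less than $2N$;
2. for each of the $N$ entries in turn, its number, which is at most $N$.

This record determines $M$. Indeed, it allows us to evaluate $t$ at the singletons given by $\bar a_i\bar b_j$, and $M_{ij}=1$ exactly when the value is in $F$. There are at most $g^{2N}N^N$ records, so

$$2^{n^2}\le(g^2rn)^{rn},\qquad\text{that is,}\qquad 2^{n/r}\le g^2rn.$$

As $g$ and $r$ do not depend on $\mathcal A$, this bounds $n$.

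For an explicit bound, put $u=n/r$, so that $2^u\le(gr)^2u$. Either $u<4$, or $u\le2^{u/2}$ and hence $2^{u/2}\le(gr)^2$. In both cases

$$n\le4r\log(gr)\le\mathrm{tower}(O(\|\varphi\|)).\qquad\square$$

## 4. Definability in trees

**4.1. MSO-definable families.** As in [8], a *$\Sigma$-tree* is a finite binary tree whose nodes carry labels from a finite alphabet $\Sigma$. Its vocabulary consists of the left-child relation, the right-child relation, the ancestor relation, and a unary predicate for each label.

**Corollary 4 ([8, Theorem 10])** *On $\Sigma$-trees, every MSO-formula $\varphi(\bar x,\bar y)$ has VC-dimension at most $\mathrm{tower}(O(\|\varphi\|))$.*

*Proof:* It suffices to show that $\Sigma$-trees have clique-width at most $5$. We build each tree with its root colored $1$ and its other nodes colored $2$. Create the root with color $5$ and give it its label (and a loop, if the ancestor relation is taken to be reflexive). Add the left subtree with colors $1,2$ and the right subtree recolored to $3,4$, where these exist. Connect $5$ to $1$ in the left-child relation, $5$ to $3$ in the right-child relation, and $5$ to each of $1,2,3,4$ in the ancestor relation. Recolor $1,3,4$ to $2$, and then $5$ to $1$. □

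A tower of linear height is necessary when the alphabet may grow with the formula [8, Theorem 12].

**4.2. Automaton definable families.** Consider a deterministic bottom-up automaton $\mathfrak A$ that runs on a $\Sigma$-tree $\mathcal T$ carrying pebbles $x,y_1,\dots,y_\ell$. Its state at a node is a function of the label, the pebbles on the node, and the states at the left and right children, where present. Let $\mathfrak A(\mathcal T,\bar b)$ be the set of nodes $a$ such that the state at the root is accepting when $x$ is on $a$ and $\bar y$ is on $\bar b$.

For $m$ states, Grohe and Turán show that these sets have VC-dimension less than $8m(\ell+1)$ [8, Theorem 6]. This intermediate result is not needed above, and our count does not give a bound linear in $m$. We therefore add a short proof with a smaller constant. It keeps their idea of finding $\ell+1$ disjoint regions that each require a parameter.

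**Proposition 5** *If $\mathfrak A$ has $m$ states, then the family of all sets $\mathfrak A(\mathcal T,\bar b)$ has VC-dimension at most $(3\ell+1)m$.*

*Proof:* Let $U$ be shattered. A *region* is a non-empty connected set $P$ of nodes, and its *top* is its node nearest the root. Its *holes* are the nodes outside $P$ whose parent is in $P$. Let $\eta(P)$ be their number.

Suppose that $\bar b$ has no entry in $P$, and let $x$ range over $P$. The states at the holes do not depend on $x$. Neither does the set of states that lead to acceptance when placed at the top. These data determine $P\cap\mathfrak A(\mathcal T,\bar b)$, so at most $m^{\eta(P)}2^m$ subsets of $P$ arise in this way.

Call $P$ *full* if $|U\cap P|>m+\eta(P)\log m$. Then some subset $Y_P$ of $U\cap P$ can be cut out only by tuples $\bar b$ with an entry in $P$. There are no $\ell+1$ disjoint full regions, because a tuple cutting the union of their sets $Y_P$ out of $U$ would need an entry in each.

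As long as some node and its remaining descendants form a full region, delete a minimal full region of this form. Holes are always counted in the original tree. The process stops after at most $\ell$ deletions, and the remainder is empty or is a region that is not full.

By minimality, a deleted region $P$ consists of its top and at most two regions that are not full. Hence $|U\cap P|\le1+2m+\eta(P)\log m$. The holes of the deleted regions and of the remainder are distinct tops of deleted regions, so there are at most $\ell$ of them in total. Since $1+\log m\le m$,

$$|U|\le\ell(1+2m)+m+\ell\log m\le(3\ell+1)m.\qquad\square$$

## 5. Locally tree-like structures

Two elements of a structure are *adjacent* if they occur together in a tuple of some relation, and distances refer to this adjacency. Let $\mathcal N^{\mathcal A}_\rho(\bar c)$ be the substructure induced on the elements within distance $\rho$ of some entry of $\bar c$. For a class $K$, put $N(\rho,K)=\{\mathcal N_\rho^{\mathcal A}(a)\mid\mathcal A\in K,\ a\in A\}$. The class has *bounded local clique-width* if each $N(\rho,K)$ has bounded clique-width. A formula $\psi(\bar z)$ is *$\rho$-local* if $\psi(\bar c)$ always has the same truth value in $\mathcal A$ and in $\mathcal N_\rho^{\mathcal A}(\bar c)$.

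Like [8], we use three classical facts. Shelah's reduction to one variable is again unnecessary.

- *Gaifman's theorem* [7]. Every first-order formula $\varphi(\bar z)$ is equivalent, for some $\rho\ge1$, to a Boolean combination of first-order sentences and $\rho$-local first-order formulas $\psi(\bar z)$.
- *The Feferman-Vaught theorem* [6]. For every first-order $\psi(\bar u,\bar v)$ there are finitely many pairs of first-order formulas $\alpha_i(\bar u),\beta_i(\bar v)$ with the following property. If $\mathcal B,\mathcal C$ are disjoint structures containing $\bar b,\bar c$ respectively, then $\mathcal B\cup\mathcal C\models\psi(\bar b,\bar c)$ exactly when $\mathcal B\models\alpha_i(\bar b)$ and $\mathcal C\models\beta_i(\bar c)$ for some $i$.
- *The Sauer-Shelah lemma* (see [14]). A family of VC-dimension at most $e$ has at most $(n+1)^e$ distinct intersections with an $n$-element set.

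**Lemma 6 ([8, Lemma 22])** *If all first-order formulas have bounded VC-dimension on $N(\rho,K)$ for each $\rho\ge1$, then they have bounded VC-dimension on $K$.*

The proof separates short-range from long-range behavior. For two variables, this known use of Gaifman's theorem is described in [3, Section 2].

*Proof:* Call a formula *bounded* if it has bounded VC-dimension on $K$ for every division of its free variables into $\bar x$ and $\bar y$. Boolean combinations of bounded formulas are bounded: if a combination of $p$ formulas of dimension at most $e$ shatters $n$ tuples, then $2^n\le(n+1)^{ep}$. Call a first-order formula *tight* if there is a $D$ such that the entries of every satisfying tuple have pairwise distance at most $D$.

*Step 1: Tight formulas are bounded.* Let a tight formula $\psi(\bar x,\bar y)$ shatter $U\ne\emptyset$ in $\mathcal A\in K$. Fix $\bar a\in U$ and an entry $a$ of $\bar a$. Every $\bar b$ with $\bar a\in\psi(\mathcal A,\bar b)$ has all its entries within distance $D$ of $a$. These tuples $\bar b$ already shatter $U\setminus\{\bar a\}$. One of them defines a superset of $U$, so all entries of tuples in $U$ are within distance $2D$ of $a$.

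Apply Gaifman's theorem to $\psi$, and replace the sentences by their truth values in $\mathcal A$. The result is a $\rho$-local formula $\psi'$ that agrees with $\psi$ on $\mathcal A$ and belongs to a finite list depending only on $\psi$. A tuple whose entries are within distance $2D$ of $a$ has the same $\rho$-neighborhood in $\mathcal A$ as in $\mathcal N^{\mathcal A}_{2D+\rho}(a)$. Therefore

$$|U|-1\le\mathrm{VC}\big(\psi',\mathcal N^{\mathcal A}_{2D+\rho}(a)\big),$$

and the right side is bounded by hypothesis.

*Step 2: Every first-order formula $\varphi$ is bounded.* We use induction on the number $r$ of free variables, the case $r\le1$ being trivial. Take $\rho$ from Gaifman's theorem for $\varphi$, and put $d=2\rho+1$. For each partition $\pi$ of the free variables into two non-empty parts, let $\mathrm{far}_\pi$ say that variables in different parts have distance greater than $d$. This is a Boolean combination of the tight formulas $\mathrm{dist}(u,v)\le d$, so it is bounded.

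If a tuple satisfies $\mathrm{far}_\pi$, then its $\rho$-neighborhood is the disjoint union of those of its two parts. By the theorems of Gaifman and Feferman-Vaught, $\varphi$ agrees on such tuples with a fixed Boolean combination $\theta_\pi$ of sentences and first-order statements about the $\rho$-neighborhood of a single part. Relativizing quantifiers turns these statements into formulas with fewer than $r$ free variables. So $\theta_\pi$ is bounded by induction. Finally, $\varphi$ is equivalent to

$$\Big(\varphi\wedge\bigwedge_\pi\neg\mathrm{far}_\pi\Big)\vee\bigvee_\pi(\mathrm{far}_\pi\wedge\theta_\pi).$$

If no $\mathrm{far}_\pi$ holds, then the graph joining variables at distance at most $d$ is connected. The first disjunct is therefore tight, with $D=(r-1)d$, and Step 1 applies to it. □

**Theorem 7 ([8, Theorem 27])** *On a class of bounded local clique-width, all first-order formulas have bounded VC-dimension.*

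*Proof:* Theorem 1, applied to each class $N(\rho,K)$, gives the hypothesis of Lemma 6. □

## 6. Conclusions

MSO-formulas have bounded VC-dimension on structures of bounded clique-width because the behavior of a formula on any $N$ elements has a description of $O(N\log N)$ bits. Any bound $o(N^2)$ would suffice. The count uses the logic only through Lemma 2. It therefore also covers MSO with modular counting, since $|X|\bmod p$ is an invariant.

The count does not give the optimal VC density of [12], for which the finer analysis of the parameters in that paper is still used. It also says nothing about the strong consistency dimension, the other quantity studied in [8].
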